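\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Ry}{Ry}
\DeclareMathOperator{\Ts}{Ts}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\ord}{ord}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\SO}{\mathcal{SO}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Minimal Search in thermodynamic semirings}
\author{Claude}
\date{Autonomous unpublished manuscript}

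\begin{document}
\maketitle

\begin{abstract}
In the model of Marcolli and Berwick, Merge acts on the phases of waves by the addition of a thermodynamic semiring. A syntactic object becomes one synchronized phase, a function of the temperature. They asked when the constituents of the object can be extracted from this function, as Internal Merge requires. We determine when this is possible at all sizes, for the R\'enyi and Tsallis entropies of every order $q>0$ other than the rational orders below $1$. Given an infinite set $\Omega$ of phases, the synchronized phase distinguishes all trees with distinct leaf labels in $\Omega$ if and only if $q<1$ and no four distinct elements of $\Omega$ satisfy $a+d=b+c$. For irrational $q<1$ and labels of this kind, we recover both the tree and its unknown labels from the low temperature expansion, in polynomially many exact real operations, root finding included. If moreover $q$ is algebraic and the labels come from a given list of integers, then polynomially many bits of data and polynomial time suffice. Repeated lexical items are covered once each occurrence has its own phase, for instance through an arbitrarily small random perturbation.
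\end{abstract}

\section{Introduction}

In the Minimalist model of syntax \cite{CEl}, formalized in \cite{MCB}, the operation Merge both builds trees and moves their parts. Movement, or Internal Merge, takes a constituent out of a tree that has already been built and attaches it at the root. The procedure that locates the constituent is called Minimal Search. Any realization of Merge on neural signals therefore has two tasks. It must combine signals without losing the tree, and it must be able to get the constituents back from the combined signal.

Marcolli and Berwick \cite{MB} proposed to carry out the first task with the thermodynamic semirings of Marcolli and Thorngren \cite{MT}. In the most concrete version of their proposal, each lexical item is a wave with a phase, and Merge replaces two phases by an average that is optimized against an entropy. A tree $T$ is then represented by one function $\omega_T(\beta)$ of the inverse temperature $\beta$. Their realization of the action of Merge on waves \cite[\S 7.7]{MB} assumes an algorithm for the second task, and in \cite[\S 7.5]{MB} they ask under what conditions one exists. For the second R\'enyi entropy and a given tree with at most eight leaves, they show by a computer verification that the first coefficients of the expansion at $\beta=0$ determine generic input phases locally. They also exhibit a tree with nine leaves in which an input is lost.

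We show here that the bound on the size disappears for a different choice of entropy. We keep the semiring addition and the single temperature, and use a R\'enyi or Tsallis entropy of irrational order $q<1$. We assume that the phases at the leaves are distinct and that no four of them satisfy $a+d=b+c$. Then $\omega_T$ determines the tree and all its phases, whatever the size, and neither has to be known beforehand. The reconstruction takes polynomially many exact real operations, with root finding counted as one operation (Theorem~\ref{main}). For algebraic $q$, and phases from a given list of integers, it runs in polynomial time on approximate values of $\omega_T$ (Theorem~\ref{bits}).

These conditions are sharp, apart from the irrationality of $q$. Four phases with $a+d=b+c$ produce a collision for every entropy, and for $q\geq 1$ every sufficiently large set of phases produces one. This gives the classification in Theorem~\ref{class}. Since the algorithm finds the phases by itself, it also handles repeated words. If each occurrence of a word receives a small independent random shift of phase, then any syntactic object over a finite lexicon is recovered with probability one.

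The proof works at low temperature. At zero temperature Merge selects the smaller of two phases, and so chooses a head for each constituent. Close to zero temperature, $\omega_T$ is a convergent series in the two quantities $\beta^{-1}$ and $\beta^{-q/(1-q)}$, which can be told apart when $q$ is irrational. A word that lies $k$ dependency steps from the head of the sentence first appears with the $k$-th power of the second quantity. As a function of the first quantity, its contribution has a branch point whose position gives its phase. The tree can thus be read from its head outwards, nearest words first. This resembles the weighting of accessible terms by depth that expresses Minimal Search in \cite{MCB}.

To read one level we compute a linear differential equation satisfied by a sum of products of powers. This device is taken from the work of Garc\'ia-Marco, Koiran and Pecatte on sums of affine powers \cite{GKP}, and the Wronskian estimate behind it goes back to \cite{VP}. Recovering a layered computation from the complex singularities of its output is an idea of Fefferman \cite{Fef}, developed further in \cite{VB}, where it yields uniqueness theorems for sigmoidal networks. Tree structure has also been studied when the inputs can be varied separately, through differential identities \cite{FFJK} or through experiments on nested logit models \cite{YMZ}. In the present problem the inputs are fixed and unknown, and only the temperature varies.

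The results concern what is computable in principle. The polynomial bounds have high degree, and the finite precision algorithm uses exponentially low temperatures and exponentially small errors. We make no claim that a neural system operates in this range.

\section{Syntactic Objects and Synchronized Phases}

\subsection{Summary of the model}

Let $\SO_0$ be a finite set of lexical items. The syntactic objects are the nonplanar full binary rooted trees with leaves labelled by $\SO_0$. They form the free commutative nonassociative magma on $\SO_0$, with the operation $\M$ that joins two trees under a new root. The \emph{accessible terms} of $T$ are the subtrees $T_v$ formed by a non-root vertex $v$ and its descendants.

A \emph{binary information measure} is a continuous concave function $S:[0,1]\to\R_{\geq0}$ with $S(p)=S(1-p)$ and $S(0)=0$. For $\beta>0$ it defines the commutative operation
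\begin{equation}\label{gate}
 x\oplus_{S,\beta}y=\min_{p\in[0,1]}\{(1-p)x+py-\beta^{-1}S(p)\},
\end{equation}
which we often write $x\oplus y$. Ordinary addition is the multiplication of the semiring, and the distributive law reads
\begin{equation}\label{distr}
 (x+c)\oplus(y+c)=(x\oplus y)+c .
\end{equation}
The main examples are the R\'enyi and Tsallis entropies
\[
 \Ry_q(p)=\frac{\log(p^q+(1-p)^q)}{1-q},\qquad
 \Ts_q(p)=\frac{p^q+(1-p)^q-1}{1-q}.
\]
At $q=1$ both are the Shannon entropy, for which $\oplus$ is associative \cite{MT}. For $q>2$ the function $\Ry_q$ is not concave, but we still use \eqref{gate}.

\begin{definition}
A \emph{labelled tree} is a nonplanar full binary rooted tree with a real number $\omega_j$, its phase, at each leaf $j$. Its \emph{response} is the function $\omega_T:(0,\infty)\to\R$ given by $\omega_T(\beta)=\omega_j$ for a single leaf, and by
\[
 \omega_{\M(T_1,T_2)}(\beta)=\omega_{T_1}(\beta)\oplus_{S,\beta}\omega_{T_2}(\beta).
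\]
\end{definition}

This is the synchronized phase of \cite[\S 7.5]{MB}. As in that section, phases are real numbers and there are no frequency multipliers. We study the question asked there in the following form.

\begin{question}\label{Q}
For which entropies and which phases does $\omega_T$ determine the responses $\omega_{T_v}$ of all accessible terms, for trees of every size? When it does, can they be computed efficiently?
\end{question}

We first identify two obstructions, in \S\ref{obsSec}. In \S\ref{lowSec} we show that at low temperature the response comes from a holomorphic function of two variables. In \S\ref{headSec} we compute how each level of the tree enters this function, and in \S\ref{algSec} we invert the computation. Section~\ref{mergeSec} returns to syntactic objects and workspaces.

\subsection{Two obstructions}\label{obsSec}

The first obstruction comes from the distributive law.

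\begin{proposition}\label{parallel}
If $a+d=b+c$, then $\M(\M(a,b),\M(c,d))$ and $\M(\M(a,c),\M(b,d))$ have the same response, for every $S$.
\end{proposition}

\begin{proof}
Let $\Upsilon(x)=0\oplus x$ be the successor function. Since $d-c=b-a$, \eqref{distr} gives $a\oplus b=a+\Upsilon(b-a)$ and $c\oplus d=c+\Upsilon(b-a)$. Using \eqref{distr} again,
\[
 (a\oplus b)\oplus(c\oplus d)=a+\Upsilon(c-a)+\Upsilon(b-a).
\]
The right side is symmetric in $b$ and $c$.
\end{proof}

The case $c=a$, $d=b$ shows that $\M(\M(a,b),\M(a,b))$ and $\M(\M(a,a),\M(b,b))$ always collide. So the convention of \cite[\S 4.4]{MB}, by which repetitions of a word are represented differently, cannot be avoided.

The second obstruction concerns the entropy. For $q>1$ the argument is the one used for the nine-leaf example in \cite[Appendix~A]{MB}.

\begin{proposition}\label{saturate}
Let $S=\Ry_q$ or $S=\Ts_q$ with $q\geq1$. There is an $n_0$ such that any $n_0$ distinct real numbers label two different trees with the same response.
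\end{proposition}

\begin{proof}
For $q=1$ take $n_0=3$ and use associativity. For $q>1$ the derivative $S'(0)$ is finite, so there is a $\kappa$ with $S(p)\leq\kappa p$ on $[0,1]$. By \eqref{gate}, $x\oplus y=x$ whenever $y-x\geq\kappa/\beta$.

Choose $m$ with $mS(1/2)\geq\kappa$ and put $n_0=2^m+2$. Let $a,b$ be the two largest labels, and let $U$ be a balanced tree on the others. Taking $p=1/2$ at each vertex of $U$ gives $\omega_U\leq\min\{a,b\}-\kappa/\beta$. Hence $\M(\M(U,a),b)$ and $\M(\M(U,b),a)$ both have response $\omega_U$.
\end{proof}

For $\Ry_2$ one can take $\kappa=2$, $m=3$ and $n_0=10$.

\subsection{Conditions on the phases and on the entropy}

\begin{definition}
A set $\Omega\subset\R$ is a \emph{weak Sidon set} \cite{Ruzsa} if $a+d\neq b+c$ for all pairwise distinct $a,b,c,d\in\Omega$. A \emph{Sidon tree} is a labelled tree whose labels are distinct and form a weak Sidon set.
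\end{definition}

For a fixed tree this excludes finitely many hyperplanes in the space of labels.

\begin{definition}\label{type}
Let $0<q<1$. A binary information measure $S$ is \emph{of type $q$} if $S(p)=\Sigma(p,p^q)$ for small $p\geq0$, where $\Sigma$ is a convergent real power series of the form
\[
 \Sigma(X,Y)=AY-BX+(\text{terms of degree}\geq2),\qquad A>0,\quad B\neq0 .
\]
We write $s=q/(1-q)$, so that $s$ is irrational exactly when $q$ is.
\end{definition}

\begin{example}
For $0<q<1$, both $\Ry_q$ and $\Ts_q$ are of type $q$, with $A=1/(1-q)$ and $B=s$. So is $\Ry_2+\eta\Ry_q$ for $0<\eta<2/s$, with $B=\eta s-2$. The entropy used in \cite{MB} is thus a uniform limit of entropies of type $q$.
\end{example}

From now on $S$ is of type $q$ with $q$ irrational, unless stated otherwise.

\section{The low temperature regime}\label{lowSec}

Put $\eps=1/\beta$. We introduce a second variable $\tau$, which stands for $\eps^s$ but is treated as independent of $\eps$. The notation $O(\tau^k)$ means $\tau^k$ times a holomorphic function near $\eps=\tau=0$. We also abbreviate
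\begin{equation}\label{ztheta}
 C=(1-q)A(qA)^s,\qquad \theta=C\eps\tau,\qquad z=B\eps .
\end{equation}

\subsection{A single Merge operation}

\begin{lemma}\label{onegate}
There are $\eps_0>0$ and a convergent real power series $K(\eps,\tau)$, with $K(\eps,0)=C(1+B\eps)^{-s}$, that have the following property. Set
\[
 G(d)=G(d;\eps,\tau)=\eps\tau\,d^{-s}K(\eps/d,\tau d^{-s}).
\]
If $d=y-x>0$ and $0<\eps<\eps_0d$, then $x\oplus_{S,1/\eps}y=x-G(d;\eps,\eps^s)$.
\end{lemma}

\begin{proof}
By \eqref{gate}, $x\oplus y=x-d\max_p\{(\eps/d)S(p)-p\}$, so it suffices to treat $d=1$. Substitute $p=\eps\tau u$ with $\tau=\eps^s$. Since $(1+s)q=s$, we have $p^q=\tau u^q$, and for small $p$
\[
 \eps S(p)-p=\eps\tau\,\Phi(u;\eps,\tau),\qquad
 \Phi(u;\eps,\tau)=\tau^{-1}\Sigma(\eps\tau u,\tau u^q)-u .
\]
As $\Sigma(0,0)=0$, the function $\Phi$ is holomorphic in the three independent variables near $(u_0;0,0)$, for every $u_0>0$. Moreover
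\[
 \Phi(u;\eps,0)=Au^q-(1+B\eps)u .
\]
This has a nondegenerate critical point at $u=(qA/(1+B\eps))^{1+s}$, with critical value $C(1+B\eps)^{-s}$. By the implicit function theorem the critical point extends to a holomorphic function $u(\eps,\tau)$, real for real arguments. Let $K(\eps,\tau)=\Phi(u(\eps,\tau);\eps,\tau)$. For small $\eps>0$, the number $\eps^{1+s}u(\eps,\eps^s)$ is a critical point in $(0,1)$ of the concave function $\eps S(p)-p$, so it is the maximizer.
\end{proof}

In the notation \eqref{ztheta} we have $G(d)=\theta(z+d)^{-s}+O(\tau^2)$. Hence, for $\delta>0$ and holomorphic germs $e,e'=O(\tau)$,
\begin{align}
 G(\delta+e)&=\theta(z+\delta)^{-s}+O(\tau^2),\label{G1}\\
 G(\delta+e)-G(\delta+e')&=(e-e')\bigl(-s\theta(z+\delta)^{-s-1}+O(\tau^2)\bigr).\label{G2}
\end{align}
The second formula follows by integrating $\partial G/\partial d$ from $\delta+e'$ to $\delta+e$.

\subsection{The expansion of the response}

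Let $T$ have distinct labels. Define $\Psi_T=\omega_j$ for a single leaf. For $T=\M(T_1,T_2)$, with the smallest label in $T_1$, define
\begin{equation}\label{Psi}
 \Psi_T=\Psi_{T_1}-G(\Psi_{T_2}-\Psi_{T_1}).
\end{equation}

\begin{proposition}\label{expansion}
The function $\Psi_T(\eps,\tau)=\sum_{a,b\geq0}c_{a,b}\tau^a\eps^b$ is holomorphic near the origin, and $\Psi_T(\eps,0)$ is the smallest label of $T$. For all large $\beta$,
\begin{equation}\label{series}
 \omega_T(\beta)=\sum_{a,b\geq0}c_{a,b}\,\beta^{-as-b}.
\end{equation}
The response determines every coefficient $c_{a,b}$.
\end{proposition}

\begin{proof}
By induction, the argument of $G$ in \eqref{Psi} is a positive constant plus $O(\tau)$. This gives the first assertion, and Lemma~\ref{onegate} gives \eqref{series}. The series converges absolutely for large $\beta$. Its exponents $as+b$ are distinct, because $s$ is irrational, and only finitely many lie below any bound. So the coefficients are obtained in order of increasing exponent, by subtracting the terms already known and taking a limit as $\beta\to\infty$.
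\end{proof}

We call the $c_{a,b}$ the \emph{low temperature coefficients} of $T$.

\section{Heads and levels}\label{headSec}

\subsection{The head function at zero temperature}

Let $T$ have distinct labels. Call the leaf with the smallest label in $T_v$ the \emph{head} of $T_v$. This is a head function in the sense of \cite[\S 1.13]{MCB}. Let $o$ be the head of $T$. For a leaf $j$, let $T[j]$ be its maximal projection, that is, the largest subtree $T_v$ with head $j$. In particular $T[o]=T$.

For $j\neq o$, let $\pi(j)$ be the head of the sister of $T[j]$. We call $j$ a \emph{dependent} of $\pi(j)$, and we define its \emph{gap} by
\[
 \delta_j=\omega_j-\omega_{\pi(j)}>0 .
\]
Two different dependents of the same leaf are \emph{siblings}. The dependents of a leaf $h$ carry an order $j_1\prec\dots\prec j_m$, defined by
\begin{equation}\label{spine}
 T[h]=\M\bigl(\cdots\M(\M(h,T[j_1]),T[j_2])\cdots,T[j_m]\bigr).
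\end{equation}
We write $i\prec j$ only for siblings. By \eqref{spine}, the labels, the map $\pi$ and the orders $\prec$ determine $T$.

The map $\pi$ makes the set of leaves into a rooted tree with root $o$. The \emph{level} of a leaf is its distance from $o$ in this tree, and $J_k$ denotes the set of leaves of level $k$. Let $P_j$ be the multiset of gaps along the path from $o$ to $j$. Thus $P_o$ is empty, and $P_j$ is $P_{\pi(j)}$ with one copy of $\delta_j$ added.

Write $\Psi_j=\Psi_{T[j]}$. By \eqref{Psi} and \eqref{spine}, $\Psi_h$ is the last term $x_m$ of the recursion
\begin{equation}\label{rec}
 x_0=\omega_h,\qquad x_i=x_{i-1}-G(\Psi_{j_i}-x_{i-1}).
\end{equation}

\subsection{The contribution of one level}

\begin{definition}\label{data}
The data $\mathcal D_k$ consist of the labels of the leaves of level at most $k$, the map $\pi$ on these leaves, and the orders $\prec$ on the levels at most $k-1$.
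\end{definition}

From $\mathcal D_{k-1}$ we build a comparison function $\Psi^{(k)}$. Put $\Psi^{(1)}=\omega_o$. For $k\geq2$ and $h\in J_{k-2}$, put
\[
 \widehat\Psi_h=\omega_h-\sum_{\pi(j)=h}G(\delta_j).
\]
This does not involve the order on level $k-1$. For $h$ of smaller level, define $\widehat\Psi_h$ by the recursion \eqref{rec}, with $\widehat\Psi_{j_i}$ in place of $\Psi_{j_i}$. Finally put $\Psi^{(k)}=\widehat\Psi_o$.

For a leaf $j$ and a real number $\delta>0$, set
\begin{equation}\label{tjd}
 t_{j,\delta}(z)=(z+\delta)^{-s}\prod_{\gamma\in P_j}(z+\gamma)^{-s-1}.
\end{equation}

\begin{proposition}\label{level}
For a tree with distinct labels and every $k\geq1$,
\[
 \Psi_T-\Psi^{(k)}=-s^{k-1}\theta^kR_k(z)+O(\tau^{k+1}),
\]
where
\begin{equation}\label{Rk}
 R_k=\sum_{j\in J_{k-1}}\Bigl(\,\sum_{\pi(\ell)=j}t_{j,\delta_\ell}-\sum_{i\prec j}t_{j,\delta_i}\Bigr).
\end{equation}
\end{proposition}

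\begin{proof}
By \eqref{G1}, the terms of \eqref{rec} satisfy
\begin{equation}\label{first}
 x_i=\omega_h-\theta\sum_{i'\leq i}(z+\delta_{j_{i'}})^{-s}+O(\tau^2).
\end{equation}
With $h=o$ and $i=m$, this is the case $k=1$.

Let $k\geq2$ and $h\in J_{k-2}$. Apply \eqref{first} to $h$ and to a dependent $j$ of $h$. The argument of $G$ at the step of \eqref{rec} that attaches $T[j]$ is then $\delta_j+e_j$, with
\[
 e_j=-\theta r_j+O(\tau^2),\qquad
 r_j=\sum_{\pi(\ell)=j}(z+\delta_\ell)^{-s}-\sum_{i\prec j}(z+\delta_i)^{-s}.
\]
By \eqref{G2},
\begin{equation}\label{base}
 \Psi_h-\widehat\Psi_h=-\sum_{\pi(j)=h}\bigl(G(\delta_j+e_j)-G(\delta_j)\bigr)
 =-s\theta^2\sum_{\pi(j)=h}(z+\delta_j)^{-s-1}r_j+O(\tau^3).
\end{equation}

Now let $h$ have level less than $k-2$, and suppose that $\Psi_j-\widehat\Psi_j=O(\tau^a)$ for all its dependents $j$. Let $E_i$ be the difference between the $i$-th terms of the recursions for $\Psi_h$ and $\widehat\Psi_h$. Then $E_0=0$, and \eqref{G2} gives
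\[
 E_i=E_{i-1}+\bigl(s\theta(z+\delta_{j_i})^{-s-1}+O(\tau^2)\bigr)
 \bigl(\Psi_{j_i}-\widehat\Psi_{j_i}-E_{i-1}\bigr).
\]
It follows that $E_i=O(\tau^{a+1})$ for all $i$, and therefore
\[
 \Psi_h-\widehat\Psi_h=s\theta\sum_{\pi(j)=h}(z+\delta_j)^{-s-1}(\Psi_j-\widehat\Psi_j)+O(\tau^{a+2}).
\]
Starting from \eqref{base} and applying this formula $k-2$ times, we reach $o$. The factors collected along the way form the product in \eqref{tjd}.
\end{proof}

The positive terms of $R_k$ correspond to the leaves of level $k$, and the negative terms to the order on level $k-1$. These are the data needed to pass from $\mathcal D_{k-1}$ to $\mathcal D_k$.

\begin{example}
For the three trees with labels $0<a<b$ one finds
\[
\begin{array}{c|c|c}
 T & R_1 & R_2\\ \hline
 \M(\M(0,a),b) & (z+a)^{-s}+(z+b)^{-s} & -(z+b)^{-s-1}(z+a)^{-s}\\
 \M(\M(0,b),a) & (z+a)^{-s}+(z+b)^{-s} & -(z+a)^{-s-1}(z+b)^{-s}\\
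 \M(0,\M(a,b)) & (z+a)^{-s} & (z+a)^{-s-1}(z+b-a)^{-s}
\end{array}
\]
For the trees of Proposition~\ref{parallel} with distinct labels, a positive and a negative term of $R_2$ cancel.
\end{example}

\section{Reconstructing accessible terms}\label{algSec}

\subsection{Products of powers}

A \emph{power product} is a germ at $z=0$ of the form $\prod_\gamma(z+\gamma)^{e_\gamma}$, with finitely many $\gamma>0$ and real exponents. We call the $\gamma$ its \emph{shifts}. Two power products are \emph{similar} if all their exponents agree modulo $\Z$. We need two standard facts. The second is a form of the estimate of \cite{VP}; see also \cite[Proposition~2.4]{GKP}.

\begin{lemma}\label{wronski}
Let $t_1,\dots,t_r$ be power products with at most $\nu\geq1$ shifts altogether.
\begin{enumerate}
\item If they are pairwise dissimilar, they are linearly independent over $\C(z)$.
\item If $p_1,\dots,p_r$ are polynomials of degree at most $D$ and $F=\sum_mp_mt_m\neq0$, then $\ord_0F<rD+\nu r^2$.
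\end{enumerate}
\end{lemma}

\begin{proof}
Continuation along a loop $g$ that avoids the points $-\gamma$ multiplies $t_m$ by a number $\chi_m(g)$, and dissimilar products give different characters $\chi_m$. A relation $\sum p_mt_m=0$ yields $\sum\chi_m(g)p_mt_m=0$ for all $g$. Distinct characters are linearly independent, so every $p_m$ is zero.

For the second part, take a maximal linearly independent subfamily of the $p_mt_m$, say with $r'$ members, and let $W\neq0$ be its Wronskian. Let $Q=\prod(z+\gamma)$, the product over the shifts. The $i$-th derivative of $p_mt_m$ is $t_mQ^{-i}$ times a polynomial of degree at most $D+i\nu$. Since $Q$ and the $t_m$ do not vanish at $0$,
\[
 \ord_0W\leq r'D+\nu r'(r'-1)/2 .
\]
Replacing a suitable member of the subfamily by $F$ multiplies $W$ by a nonzero constant. Hence $\ord_0W\geq\ord_0F-(r'-1)$, and the bound follows.
\end{proof}

\subsection{The role of the Sidon condition}

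\begin{lemma}\label{sidon}
Let $T$ be a Sidon tree and $k\geq1$.
\begin{enumerate}
\item The functions $t_{j,\delta}$, indexed by all $j\in J_{k-1}$ and all real $\delta>0$, are linearly independent over $\C$.
\item A dependent of a leaf $j$ never has the same gap as a sibling of $j$.
\item The summands of \eqref{Rk} are pairwise dissimilar.
\end{enumerate}
\end{lemma}

\begin{proof}
Modulo $\Z$, the exponent of $z+\gamma$ in $t_{j,\delta}$ is $-s$ times the multiplicity of $\gamma$ in the multiset $P_j+\{\delta\}$. As $s$ is irrational, $t_{j,\delta}$ and $t_{j',\delta'}$ are similar exactly when
\begin{equation}\label{multi}
 P_j+\{\delta\}=P_{j'}+\{\delta'\}.
\end{equation}
If $j=j'$ this forces $\delta=\delta'$.

Let $j\neq j'$, and let $h$ be the last common leaf on the paths from $o$ to $j$ and to $j'$. Take $i$ after $h$ on the first path and $i'$ after $h$ on the second. An equality $\delta_i=\delta_{i'}$ would read
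\[
 \omega_i+\omega_{\pi(i')}=\omega_{i'}+\omega_{\pi(i)}.
\]
If $\pi(i)=\pi(i')$, this contradicts the distinctness of the labels. Otherwise the four leaves are distinct, and it contradicts the Sidon condition. So the two paths have no gap in common after $h$. Then \eqref{multi} is possible only if each has a single step after $h$. This means that
\begin{equation}\label{pair}
 j\text{ and }j'\text{ are siblings},\qquad\delta=\delta_{j'},\qquad\delta'=\delta_j .
\end{equation}

Siblings have different gaps, so $(j,\delta)$ determines $(j',\delta')$ in \eqref{pair}. Each similarity class therefore contains at most two of the functions. When it contains two, their quotient $(z+\delta_{j'})/(z+\delta_j)$ is not constant. Together with Lemma~\ref{wronski}(1), this proves the first part.

If $\pi(\ell)=j$ and $i$ is a sibling of $j$, then $\delta_\ell=\delta_i$ reads $\omega_\ell+\omega_{\pi(j)}=\omega_i+\omega_j$, with four distinct leaves. This proves the second part. It also shows that the summands of \eqref{Rk} have distinct indices $(j,\delta)$. If two of them were similar, they would satisfy \eqref{pair}. By the second part both would be negative terms, so that $j'\prec j$ and $j\prec j'$, which is impossible.
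\end{proof}

\subsection{The Minimal Search algorithm}

By an \emph{exact real operation} we mean an arithmetic operation, a comparison, an evaluation of $\delta\mapsto\delta^{-s}$, or the listing of the positive roots of a real polynomial in one variable. The constants $s$, $B$, $C$ and the Taylor coefficients of $K$ depend only on $S$, and we regard them as given.

\begin{theorem}\label{main}
Let $S$ be of type $q$, with $q\in(0,1)$ irrational. Two Sidon trees with the same response are equal as labelled trees. Moreover, there is an algorithm that receives an integer $n\geq2$ and the low temperature coefficients
\[
 c_{a,b},\qquad 0\leq a\leq n,\quad 0\leq b\leq5n^7,
\]
of an unknown Sidon tree $T$ with at most $n$ leaves, and returns $T$ with all its labels. It uses a number of exact real operations polynomial in $n$. In particular it determines $\omega_{T_v}$ for every accessible term $T_v$.
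\end{theorem}

\begin{proof}
By Proposition~\ref{expansion}, the first assertion follows from the second. We have $\omega_o=c_{0,0}$, which gives $\mathcal D_0$. We show how to compute $\mathcal D_k$ from $\mathcal D_{k-1}$. The algorithm stops when it finds $J_k$ empty. This happens for some $k\leq n$, and $\mathcal D_k$ then determines $T$.

\emph{Step 1: the Taylor coefficients of $R_k$.}
From $\mathcal D_{k-1}$, compute $\Psi^{(k)}$ up to degree $n$ in $\tau$ and degree $5n^7$ in $\eps$. This takes at most $n$ substitutions of truncated power series into $G$, each of polynomial cost. By Proposition~\ref{level},
\begin{equation}\label{coef}
 [\tau^k\eps^{k+m}]\,(\Psi_T-\Psi^{(k)})=-s^{k-1}C^kB^m\,[z^m]R_k .
\end{equation}
Since $B\neq0$, we obtain $[z^m]R_k$ for all $m\leq4n^7$.

\emph{Step 2: a differential equation for $R_k$.}
Write $R_k=\sum_{m=1}^r\pm t_m$ as in \eqref{Rk}. There are $r\leq n^2$ summands. They are pairwise dissimilar by Lemma~\ref{sidon}, and their shifts are gaps of $T$, so there are at most $n$ shifts. For $\rho=0,1,\dots,n^2$ in turn, look for a nonzero operator
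\[
 L=\sum_{i=0}^{\rho}a_i(z)\,\frac{d^i}{dz^i},\qquad\deg a_i\leq n^5,
\]
such that $LR_k\equiv0\pmod{z^{3n^7}}$. This is a linear system whose coefficients are known from Step~1. Keep the first solution found. We claim that it has order exactly $r$ and annihilates every $t_m$.

Let $Q=\prod(z+\gamma)$, the product over the shifts. For any $L$ of the above form,
\[
 Lt_m=Q^{-\rho}p_mt_m,\qquad\deg p_m\leq n^5+\rho n,
\]
where the polynomial $p_m$ depends linearly on $L$. If $LR_k\neq0$, Lemma~\ref{wronski}(2) gives
\[
 \ord_0LR_k<n^2(n^5+n^3)+n^5\leq3n^7 .
\]
So every solution of the linear system satisfies $LR_k=0$. By Lemma~\ref{wronski}(1), it annihilates each $t_m$, and hence has order at least $r$. For $\rho=r$, on the other hand, the conditions $p_1=\dots=p_r=0$ are at most $r(n^5+rn+1)$ linear equations in $(r+1)(n^5+1)$ unknowns. Since $r^2n\leq n^5$, they have a nonzero solution. This proves the claim. It follows that $a_r\neq0$, and that the solutions of $Lf=0$, on a small disc near the origin on which $a_r$ has no zero, are the linear combinations of $t_1,\dots,t_r$.

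\emph{Step 3: the summands.}
If $t_{j,\delta}$ is a summand, its exponent at $-\delta$ is irrational. So $L$ has a solution that branches at $-\delta$, which forces $a_r(-\delta)=0$. List the at most $n^5$ positive roots $\delta$ of $a_r(-z)$. For each of them and each $j\in J_{k-1}$, test whether $Lt_{j,\delta}=0$. The test has polynomial cost, because $(Lt_{j,\delta})/t_{j,\delta}$ is a rational function of polynomial degree, computed from $t_{j,\delta}'/t_{j,\delta}$. It succeeds exactly when $t_{j,\delta}$ lies in the span of the summands. By Lemma~\ref{sidon}(1), this happens exactly when $t_{j,\delta}$ is a summand.

\emph{Step 4: the next level.}
Consider each summand $t_{j,\delta}$. If $\delta=\delta_i$ for a sibling $i$ of $j$, record $i\prec j$. Otherwise create a dependent of $j$ with label $\omega_j+\delta$. By \eqref{Rk} and Lemma~\ref{sidon}(2), the result is $\mathcal D_k$.
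\end{proof}

Combining this with \S\ref{obsSec}, we obtain the following answer to Question~\ref{Q}.

\begin{theorem}\label{class}
Let $S=\Ry_q$ or $S=\Ts_q$, where $q>0$ is not a rational number less than $1$. Let $\Omega\subset\R$ be infinite. The following are equivalent.
\begin{enumerate}
\item The map $T\mapsto\omega_T$ is injective on trees with distinct labels in $\Omega$.
\item For trees with distinct labels in $\Omega$, the response $\omega_T$ determines the set of responses of the accessible terms of $T$.
\item The order satisfies $q<1$, and $\Omega$ is a weak Sidon set.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{main} shows that (3) implies (1), and (1) clearly implies (2). Suppose that (3) fails. We give two trees with equal responses and different sets of accessible responses.

If $q>1$, take $U$ and $\M(U,a)$ from the proof of Proposition~\ref{saturate}. The constant $a$ is an accessible response of the second tree only, because a response never exceeds the smallest label. If $q=1$, take $\M(a,\M(b,c))$ and $\M(\M(a,b),c)$ with $a<b<c$. Only the first has a nonconstant accessible response that tends to $b$ as $\beta\to\infty$.

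If $q<1$, then $\Omega$ contains $a<b<c<d$ with $a+d=b+c$. Take the trees of Proposition~\ref{parallel}. Their accessible terms have at most two leaves, so they are Sidon trees. By Theorem~\ref{main}, the response of $\M(a,b)$ occurs for the first tree only.
\end{proof}

\subsection{Finite precision}

Low temperature coefficients are limits, and they are not observed directly. When the phases lie in a known finite set, approximate values of the response are enough.

\begin{theorem}\label{bits}
Fix an algebraic irrational $q\in(0,1)$, and let $S=\Ry_q$ or $S=\Ts_q$. Let $\Gamma\subset\Z$ be given as a list of total binary length $N$, and let $T$ be an unknown Sidon tree with labels in $\Gamma$. There is a deterministic algorithm that returns $T$ in $\poly(N)$ bit operations. It reads $\poly(N)$ values $\omega_T(2^m)$, with $m\leq\poly(N)$, each to absolute error $2^{-\poly(N)}$.
\end{theorem}

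The set $\Gamma$ itself need not be a weak Sidon set. For instance it can be a full grid $\{0,1,\dots,H\}$, and the time is then polynomial in $H$. The proof is in Appendix~\ref{app}.

\section{Encoding Merge}\label{mergeSec}

\subsection{Repetitions}

The algorithm of Theorem~\ref{main} does not need to know the labels. So the encoder need not keep track of repetitions, provided that each occurrence of a word is slightly perturbed.

\begin{corollary}\label{jitter}
Let $S$ be of irrational type $q$. Give the items $\alpha\in\SO_0$ distinct phases $\omega_\alpha$, and let $\eta>0$ be less than half their minimal distance. In an arbitrary syntactic object, give each leaf $\ell$ the phase $\omega_{\alpha_\ell}+\xi_\ell$, where $\alpha_\ell$ is its lexical item and the $\xi_\ell$ are independent and uniform on $(-\eta,\eta)$. With probability one, the algorithm of Theorem~\ref{main} recovers the syntactic object.
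\end{corollary}

\begin{proof}
Almost surely the labels avoid the finitely many excluded hyperplanes, so the labelled tree is a Sidon tree and is recovered. The item at a leaf is the $\alpha$ whose phase is nearest to the label.
\end{proof}

There is also a deterministic version, based on the greedy construction of \cite{MC}. Let $m_k$ be the least positive integer that is not of the form $m_a+m_b-m_c$ with $a,b,c<k$. These numbers are distinct, they form a weak Sidon set, and $m_k\leq k^3$. Number the occurrences of each item in any order, and give the $i$-th occurrence of the $a$-th item the phase $m_{(i-1)\#\SO_0+a}$. For the entropies of Theorem~\ref{bits}, every syntactic object with at most $n$ leaves is then recovered in time polynomial in $n$ and $\#\SO_0$.

\subsection{Waves at a fixed temperature}

The general construction of \cite{MB} applies $\oplus_{S,\beta}$ pointwise to functions on a space $X$, with $\beta$ fixed. In that setting the variation of a wave can replace the variation of the temperature.

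\begin{corollary}\label{waves}
Let $S=\Ry_q$ or $S=\Ts_q$, with $q\in(0,1)$ irrational.
\begin{enumerate}
\item A Sidon tree is determined, among Sidon trees, by its response on any open interval, and also by its expansion at $\beta=0$.
\item Fix $\beta>0$ and a nonconstant continuous real function $\psi$ on a connected space $X$. Send a leaf with label $\omega$ to $\omega\psi$, and $\M$ to the pointwise operation $\oplus_{S,\beta}$. The resulting map from Sidon trees to $\mathcal C(X,\R)$ is injective.
\end{enumerate}
\end{corollary}

\begin{proof}
On $(0,1)$ the function $S$ is analytic, $S''<0$, and $S'$ takes every real value. So the minimizer in \eqref{gate} is an analytic function of $y-x$, and $\oplus_{S,1}$ is real analytic on $\R^2$. Let $F_T(u)$ be the value of $T$ under $\oplus_{S,1}$ when all the labels are multiplied by $u$. Then $F_T$ is real analytic on $\R$, and $\omega_T(\beta)=\beta^{-1}F_T(\beta)$. The function assigned to $T$ in the second part is $\beta^{-1}F_T(\beta\psi)$, and the image of $\psi$ contains an interval. In each case the data determine $F_T$, hence $\omega_T$, and Theorem~\ref{main} applies.
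\end{proof}

For example, a single sinusoid with the amplitudes $2^{-i}$, one for each indexed occurrence of a word, encodes syntactic objects of all sizes faithfully.

\subsection{Workspaces and Internal Merge}

A workspace is a forest of trees. We represent it by the list of the responses of its components. We take $T/T_v$ to be the tree obtained by deleting $T_v$ and suppressing its parent.

\begin{corollary}\label{work}
Let $S$ be of irrational type $q$. Let $F$ be a workspace with at most $n$ leaves, whose labels are all distinct and form a weak Sidon set. The responses of its components determine the result of every Merge operation on $F$. In particular they determine every Internal Merge
\[
 \omega_T\longmapsto\omega_{T_v}\oplus_{S,\beta}\omega_{T/T_v}.
\]
The resulting workspaces are computed from the low temperature coefficients in $\poly(n)$ exact real operations, and they satisfy the same hypothesis.
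\end{corollary}

\begin{proof}
Theorem~\ref{main} recovers each component. A Merge operation is specified by at most two vertices of $F$, so there are $O(n^2)$ of them. Each rearranges the leaves and keeps their labels.
\end{proof}

For these entropies and phases, this supplies the extraction algorithm that is assumed in \cite[\S 7.7]{MB}.

\begin{remark}
The algorithm also returns a head function, and any head function on a tree can be obtained in this way. Indeed, a head function defines a map $\pi$ as in \S\ref{headSec}, and it is the head function at zero temperature whenever $\omega_{\pi(j)}<\omega_j$ for all $j\neq o$. These inequalities define a nonempty open set of labels, which contains Sidon labels. So the order of the phases can carry the heads, if the phases may be assigned with the heads in view. This bears on the question raised in \cite[\S 7.8]{MB}.
\end{remark}

\section{Conclusions}

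We have studied the extraction of accessible terms from one synchronized phase, observed as a function of one temperature.
\begin{itemize}
\item Extraction at all sizes fails for the R\'enyi and Tsallis entropies of order $q\geq1$. For every entropy, four phases with $a+d=b+c$ make two trees indistinguishable (\S\ref{obsSec}).
\item For irrational $q<1$ and distinct phases there is no other obstruction. The low temperature expansion displays the tree one level of dependents at a time (\S\ref{headSec}), and each level is read by linear algebra and root finding (\S\ref{algSec}).
\item For algebraic irrational $q<1$ and Sidon trees with labels in a given list of integers, the reconstruction runs in polynomial time on data of finite precision (Theorem~\ref{bits}).
\item When occurrences of words are given separate phases as in \S\ref{mergeSec}, the results cover all syntactic objects and the action of Merge on workspaces.
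\end{itemize}
Two questions remain open. For rational $q<1$ the exponents in \eqref{series} overlap, and our argument does not decide whether Sidon trees are determined by their responses. We also do not know how far the precision required in Theorem~\ref{bits} can be lowered.

\appendix

\section{Reconstruction from approximate values}\label{app}

We prove Theorem~\ref{bits}. Implied constants depend only on $S$, and we assume $N\geq2$. The tree has at most $N$ leaves, and its gaps are positive integers. We use Liouville's inequality \cite[\S 3.5]{Wal} in the following form. Since $s$ is algebraic, there is a constant $c$ such that
\begin{equation}\label{liou}
 |f(s)|\geq H^{-c}e^{-cD}
\end{equation}
whenever $f\in\Z[X]$ has degree at most $D$, the absolute values of its coefficients sum to at most $H$, and $f(s)\neq0$.

\begin{lemma}\label{polydisc}
There is a constant $C_0$ with the following property, for $\rho=1/(C_0N)$. The functions $\Psi_T$ and $\Psi^{(k)}$ are holomorphic near the polydisc $|\eps|,|\tau|\leq\rho$, and they differ there from $\omega_o$ by at most $1/2$. Moreover $\omega_T(1/\eps)=\Psi_T(\eps,\eps^s)$ whenever $\eps>0$ and $\eps,\eps^s\leq\rho$.
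\end{lemma}

\begin{proof}
If $\operatorname{Re}d\geq1/2$, then $|d^{-1}|\leq2$ and $|d^{-s}|\leq2^s$. So for $C_0$ large, $G$ is holomorphic and $|G|\leq1/(2N)$ for all such $d$ and all $|\eps|,|\tau|\leq\rho$. We also require $2\rho<\eps_0$.

By induction, the function attached to a subtree with $m$ leaves differs from the smallest label of that subtree by at most $(m-1)/(2N)$. Indeed, each argument of $G$ is then within $1/2$ of a positive integer, and each use of $G$ adds at most $1/(2N)$. The same induction applies to the $\widehat\Psi_h$. The last assertion follows from Lemma~\ref{onegate}.
\end{proof}

\begin{lemma}\label{extract}
Let $\Psi=\sum c_{a,b}\tau^a\eps^b$ have real coefficients, and be holomorphic near the above polydisc with $|\Psi|\leq1$ on it. For integers $\Lambda,P\geq2$, every $c_{a,b}$ with $as+b\leq\Lambda-1$ can be computed to error $2^{-P}$ from approximate values $\Psi(2^{-m},2^{-ms})$. The number of values, the integers $m$, the number of bits read and the running time are polynomial in $N,\Lambda,P$.
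\end{lemma}

\begin{proof}
Index the coefficients by their exponents $\mu=as+b$. Choose an integer $m_0=O(\log N)$ with $2^{-m_0},2^{-m_0s}\leq\rho/2$. Cauchy's estimates give $\sum_\mu|c_\mu|2^{-m_0\mu}\leq4$. Hence, for $m\geq m_0$, the exponents $\mu>\Lambda$ contribute at most $4\cdot2^{-(m-m_0)\Lambda}$ to $\Psi(2^{-m},2^{-ms})$.

Let $r=O(\Lambda^2)$ be the number of exponents $\mu\leq\Lambda$. For an integer $m_1\geq m_0$, read the values at $m=m_1+i$, for $0\leq i<r$, to error $2^{-m_1\Lambda}$. This gives the sums
\[
 \sum_{\mu\leq\Lambda}\bigl(c_\mu2^{-m_1\mu}\bigr)\bigl(2^{-\mu}\bigr)^i,\qquad0\leq i<r,
\]
to error $5\cdot2^{-(m_1-m_0)\Lambda}$. These sums form a Vandermonde system with nodes $2^{-\mu}\in(0,1]$. By \eqref{liou}, distinct exponents differ by at least $\Lambda^{-O(1)}$, so distinct nodes differ by at least $2^{-O(\Lambda)}$. By Lagrange interpolation, the inverse matrix has norm at most $2^{O(\Lambda^3)}$. Solving the system thus gives each $c_\mu$ with $\mu\leq\Lambda-1$ to error $2^{O(\Lambda^3)+m_0\Lambda-m_1}$. It suffices to take $m_1=P+m_0\Lambda+O(\Lambda^3)$, and to carry out the arithmetic with polynomially many bits.
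\end{proof}

\begin{proof}[Proof of Theorem~\ref{bits}]
Lemmas~\ref{polydisc} and~\ref{extract} give $c_{0,0}=\omega_o$ to error less than $1/2$, after dividing $\Psi_T$ by $2^{N+1}$. Rounding gives $\mathcal D_0$. Suppose that $\mathcal D_{k-1}$ is known exactly.

The algorithm can evaluate $\Psi^{(k)}(2^{-m},2^{-ms})$ itself. This needs at most $N$ values of
\[
 G(d;\eps,\eps^s)=\max_p\{\eps S(p)-pd\}.
\]
Each is the maximum of an explicit concave H\"older continuous function, and is found to any number of bits in polynomial time by bisection. It is $1$-Lipschitz in $d$, so the whole evaluation loses $O(N)$ bits. We can therefore apply Lemma~\ref{extract} to $\Psi_T-\Psi^{(k)}$. By \eqref{coef}, we obtain the first $N^8$ Taylor coefficients of $R_k$ to any polynomial number of bits, in polynomial time.

Let $\Delta$ be the set of positive differences of elements of $\Gamma$. By Lemma~\ref{sidon},
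\begin{equation}\label{lin}
 R_k=\sum_{j\in J_{k-1}}\ \sum_{\delta\in\Delta}\sigma_{j,\delta}\,t_{j,\delta},\qquad\sigma_{j,\delta}\in\{-1,0,1\},
\end{equation}
and the functions on the right are linearly independent. There are at most $N^3$ of them, with at most $N^2$ shifts. Let $V$ be the matrix whose columns are the first $N^8$ Taylor coefficients of the functions $t_{j,\delta}/t_{j,\delta}(0)$. By Lemma~\ref{wronski}(2) with $D=0$, it has full column rank.

By the binomial theorem, the entries of $V$ are polynomials in $s$ of degree at most $N^8$ with rational coefficients. After multiplication by $(N^8)!\prod_{\delta\in\Delta}\delta^{N^8}$, these coefficients are integers of polynomial length. By \eqref{liou}, a nonzero maximal minor of $V$ has absolute value at least $2^{-\poly(N)}$. The entries are at most $2^{\poly(N)}$ in absolute value, so the least singular value of $V$ is at least $2^{-\poly(N)}$. Also $2^{-\poly(N)}\leq t_{j,\delta}(0)\leq1$.

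Solving \eqref{lin} by least squares, with polynomially many bits, therefore gives every $\sigma_{j,\delta}$ to error less than $1/2$, and rounding gives it exactly. Step~4 in the proof of Theorem~\ref{main} then yields $\mathcal D_k$ exactly, so no error is carried to the next level. There are at most $N$ levels.
\end{proof}

\end{document}
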